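\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\sH}{\mathsf H}
\newcommand{\eps}{\varepsilon}

\title{Self-fictitious-play at Small Noise: Two Wells versus Three}
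\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In self-fictitious play (SFP), one player tries to learn an ergodic mean-field
game by responding optimally to her own occupation measure, updated at rate
$\lambda$. We ask how small $\lambda$ must be when the viscosity $\nu$ is small,
for games on the torus with quadratic control cost and a smooth convex
cylindrical potential. We bound the stationary regret by
$C\nu^{-3}\sqrt{\lambda/\gamma}$, where $\gamma\le1$ is a lower bound on the
\emph{second} nonzero eigenvalue of the frozen dynamics. The spectral gap does
not enter. If at every belief the cost has at most two global minimizers, all
nondegenerate, then $\lambda=o(\nu^6)$ suffices, although the frozen dynamics may
mix exponentially slowly. A cosine model shows that some power of $\nu$ is
needed. In contrast, we construct a monotone potential game with three wells in
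which, for all $e^{-c/\nu}\le\lambda\le\lambda_0$, the invariant law of SFP gives
exponentially small mass to the wells that carry the Nash equilibrium.
\end{abstract}

\section{Introduction}

Mean field games (MFGs) describe equilibria of large populations of interacting
agents~\cite{LL}. A learning procedure explains how such an equilibrium can be
reached, and it also gives an algorithm. In fictitious play~\cite{CH}, agents
respond to an average of past population distributions. In the quasi-stationary
model of Mouzouni~\cite{Mou}, they use at each instant the ergodic optimal
feedback for the current distribution.

\medskip
\noindent\textbf{Learning from a single trajectory.}
Bai, Lauri\`ere, Ren and Wang~\cite{BLRW} replaced the population by the past of
one player. With viscosity $\nu$, their \emph{self-fictitious play} (SFP) is
\[
 dX_t=-\nabla u^{m_t}(X_t)\,dt+\sqrt{2\nu}\,dW_t,
 \qquad dm_t=\lambda(\delta_{X_t}-m_t)\,dt,
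\]
where $u^m$ is the ergodic value function against the belief $m$, and we have
taken the control cost to be quadratic. For convex cylindrical potentials and
fixed $\nu$, they prove that SFP has a unique invariant law, and that it
approximates the Nash equilibrium with error $O(\sqrt\lambda)$.

\medskip
\noindent\textbf{The small-noise question.}
Their proof lets the state relax to equilibrium while the belief is frozen. The
same separation of time scales underlies the theory of self-interacting
diffusions~\cite{BLR} and the estimates of Du, Ren, Suciu and Wang~\cite{DRSW},
which rest on a uniform log-Sobolev inequality. At small noise this is costly. A
population that dislikes crowding often splits between several favourable sites,
and already in a symmetric double well the frozen relaxation time is exponential
in $1/\nu$~\cite{Si2}. The estimate of~\cite{BLRW} then requires an exponentially
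small~$\lambda$. Does SFP really need it?

There is a reason to hope not. An ergodic player pays any finite cost to reach a
site that is slightly better in the long run, so she crosses barriers
deliberately. In spectral terms, an exponentially small tilt moves the ground
state from one well to another~\cite{JMS,Si4}. But the same sensitivity can make
her change destination before she arrives, again and again. To our knowledge this
competition has not been studied. The first-order quasi-stationary theory
of~\cite{CMM} uses assumptions on the Aubry set that keep the value function
continuous in the distribution, and the small-noise results of~\cite{ADKT} concern
self-interacting diffusions with convex potentials.

\medskip
\noindent\textbf{Our contribution: the number of competing wells matters.}
We work with quadratic control cost and smooth convex cylindrical potentials.
\begin{itemize}
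\item In any dimension, the regret of SFP is controlled by the second nonzero
eigenvalue of the frozen generator, however small the first one is
(Theorem~\ref{thm:main}). If at most two nondegenerate wells are ever tied,
$\lambda=o(\nu^6)$ suffices (Corollary~\ref{cor:two}).
\item Even with two wells, a power of $\nu$ is needed: in a cosine model the regret
stays bounded below when $\lambda\gg\nu^{1/11}$ (Proposition~\ref{prop:cos}).
\item There is a game with three wells in which an exponentially small $\lambda$
is necessary. For $e^{-c/\nu}\le\lambda\le\lambda_0$, the stationary law of the
state is asymptotically singular to the Nash equilibrium
(Theorem~\ref{thm:three}).
\end{itemize}

The mechanism is as follows. The feedbacks of two ground states $\phi^+,\phi^-$
with nearly equal potentials nearly preserve a common measure,
$\phi^+\phi^-dx$. Switching between them does not contract volume, and the noise
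can undo any trap. We quantify this with an entropy inequality, which is a form of
the positivity of entropy production~\cite{Rue} and is related to the entropy
estimate of~\cite{DRSW}. Three feedbacks need not preserve a common measure.
Switching among them can create friction, which brings the player to rest between
the wells, like Buridan's ass.

\medskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:main} states the
theorems. The cosine and three-well models are described in Section~\ref{sec:ex}.
The theorems are proved in Section~\ref{sec:proofs}. The appendices treat two
lemmas on the three-well model, and the cosine model.

\section{Preliminaries}\label{sec:pre}

\subsection{Ergodic MFGs with small noise}
Let $\T^d$ be a flat torus of any fixed side length, and let
$\nu,\lambda\in(0,1]$. The player controls
$dX_t=\alpha_t\,dt+\sqrt{2\nu}\,dW_t$.

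\begin{assum}[Standing assumption]\label{ass}
The running cost is $\frac12|\alpha|^2+f(\langle\ell,m\rangle,x)$, where
\[
 f(y,x)=V(x)+\nabla\Phi(y)\cdot\ell(x).
\]
The maps $V:\T^d\to\R$, $\ell:\T^d\to\R^D$ and $\Phi:\R^D\to\R$ are smooth and do
not depend on $\nu$, and $\Phi$ is convex.
\end{assum}

We fix a closed ball $\cK\subset\R^D$ containing $\ell(\T^d)$ and call its
elements beliefs. Constants $C,c>0$ never depend on $\nu$, $\lambda$ or
$y\in\cK$. Let $(u^y,\delta^y)$ solve
\begin{equation}\label{eq:HJB}
 \nu\Delta u^y-\tfrac12|\nabla u^y|^2+q^y=0,
 \qquad q^y:=f(y,\cdot)-\delta^y,\qquad \int u^y\,dx=0 .
\end{equation}
Then $\delta^y$ is the lowest eigenvalue of $\sH_y=-2\nu^2\Delta+f(y,\cdot)$, with
$L^2$-normalized eigenfunction $\phi^y\propto e^{-u^y/2\nu}$. This eigenvalue is
simple, so $u^y(x)$ is smooth in $(x,y)$.

The optimal feedback is $b^y=-\nabla u^y$. The frozen generator
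$L_y=\nu\Delta+b^y\cdot\nabla$ is symmetric for $\widehat\rho_y=(\phi^y)^2dx$, and
$-L_y$ is unitarily equivalent to $(\sH_y-\delta^y)/2\nu$. We denote its
eigenvalues, with multiplicity, by $0<\gamma_1(y)\le\gamma_2(y)\le\cdots$.
Equation~\eqref{eq:HJB} gives
\begin{equation}\label{eq:id}
 L_yu^{y'}=\tfrac12|b^y-b^{y'}|^2-\tfrac12|b^y|^2-q^{y'},
 \qquad
 L_y\frac{\phi^{y'}}{\phi^y}=\frac{q^{y'}-q^y}{2\nu}\,\frac{\phi^{y'}}{\phi^y}.
\end{equation}
The unique Nash equilibrium is $m^*=\widehat\rho_{y^*}$, where
$y^*=\langle\ell,m^*\rangle$. We write $u^*,b^*,q^*$ for the objects at $y^*$.

\subsection{Self-fictitious play}
In terms of $Y_t=\langle\ell,m_t\rangle$, SFP is the diffusion
\begin{equation}\label{eq:SFP}
 dX_t=b^{Y_t}(X_t)\,dt+\sqrt{2\nu}\,dW_t,\qquad
 dY_t=\lambda(\ell(X_t)-Y_t)\,dt
\end{equation}
on $\Omega=\T^d\times\cK$, with generator
$\cL=L_y+\lambda(\ell(x)-y)\cdot\nabla_y$. Derivatives of functions of $(x,y)$ are
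in $x$ unless indicated. A change of scale reduces \eqref{eq:SFP} to $\nu=1$. So,
by \cite[Theorem~3.4]{BLRW}, it has a unique invariant law $\rho$, and
$\Law(X_t,Y_t)\to\rho$ from every initial law. We put
\[
 \rho_T=\frac1T\int_0^T\Law(X_t,Y_t)\,dt .
\]
For smooth $F$, It\^o's formula gives $|\int\cL F\,d\rho_T|\le(\osc_\Omega F)/T$.

\subsection{Regret and Lasry--Lions divergence}

\begin{defn}
For a probability measure $\mu$ on $\Omega$, set
\begin{align*}
 \cR(\mu)&=\int\Bigl(\tfrac12|b^y(x)|^2+f(y,x)-\delta^y\Bigr)\,\mu(dx\,dy),\\
 \cD(\mu)&=\int\Bigl(\tfrac12|b^y(x)-b^*(x)|^2+\tfrac12\|b^y-b^*\|^2_{L^2(m^*)}
 +(\nabla\Phi(y)-\nabla\Phi(y^*))\cdot(y-y^*)\Bigr)\,\mu(dx\,dy).
\end{align*}
\end{defn}

The \emph{regret} $\cR$ is the cost that the player pays minus the cost that she
expects. The three terms of $\cD$ are nonnegative and measure the errors in the
feedback and in the belief. The computation of Lasry and Lions~\cite{LL} relates
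the two quantities.

\begin{lem}\label{lem:LL}
We have $|\cR(\rho_T)-\cD(\rho_T)|\le C/(\lambda T)$, and $\cR(\rho)=\cD(\rho)$.
\end{lem}

\begin{proof}
Apply \eqref{eq:id} to $L_{y^*}(u^y-u^*)$ and integrate against $m^*$. This gives
$\int(q^y-q^*)\,dm^*=\frac12\|b^y-b^*\|_{L^2(m^*)}^2$, so
\[
 q^y(x)-q^*(x)=\tfrac12\|b^y-b^*\|_{L^2(m^*)}^2
 +(\nabla\Phi(y)-\nabla\Phi(y^*))\cdot(\ell(x)-y^*).
\]
By \eqref{eq:id} again, the integrands of $\cR$ and $\cD$ differ by $\cL F$, where
$F=\lambda^{-1}(\Phi(y)-\nabla\Phi(y^*)\cdot y)-u^*(x)$. The function $u^*$ is
bounded uniformly in $\nu$ by Lemma~\ref{lem:reg} below.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{An error bound without the spectral gap}

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold, and put
$\gamma=\min\{1,\inf_{y\in\cK}\gamma_2(y)\}$. There is a constant $C$, depending
only on $(V,\ell,\Phi,\cK)$, such that for all $\nu,\lambda\in(0,1]$:
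\begin{enumerate}
\item (Invariant law.)
\[
 \cD(\rho)=\cR(\rho)\le\frac C{\nu^3}\sqrt{\frac\lambda\gamma}.
\]
\item (Finite time.) If $(X_0,Y_0)$ has density at most $M$ with respect to the
uniform probability on $\Omega$, then for all $T>0$,
\[
 \cD(\rho_T)\le C\Bigl(\frac1{\nu^3}\sqrt{\frac\lambda\gamma}
 +\frac{1+\log M}{\nu^2T}+\frac1{\lambda T}\Bigr).
\]
\end{enumerate}
\end{thm}

\begin{cor}[At most two competing wells]\label{cor:two}
Let Assumption~\ref{ass} hold. Suppose that for every $y\in\cK$ the function
$f(y,\cdot)$ has at most two global minimizers, each with positive definite
Hessian. Then $\gamma\ge c$ uniformly in $\nu$, and
$\cD(\rho)\le C\nu^{-3}\sqrt\lambda$.
\end{cor}

\begin{rem}[Learning time]
In the setting of the corollary, with $M$ fixed, the choice $\lambda=\nu^7$,
$T=\nu^{-8}$ gives $\cD(\rho_T)=O(\sqrt\nu)$. SFP thus learns in polynomial time,
even when the optimally controlled diffusion at equilibrium needs exponential time
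to mix. If $\Phi$ is strongly convex, $\cD$ also controls the mean square of
$Y-y^*$.
\end{rem}

\subsection{Three wells can require an exponentially small rate}
We always have $\gamma\ge e^{-C/\nu}$ (Lemma~\ref{lem:reg}). So under
Assumption~\ref{ass} the regret tends to zero if $\lambda\le e^{-C'/\nu}$ with
$C'$ large. In general nothing better is true, apart from the value of $C'$.

\begin{thm}\label{thm:three}
There are a game satisfying Assumption~\ref{ass}, with $d=D=2$ and $\Phi$ strongly
convex, a union $A$ of three closed discs, and constants $c,\lambda_0,\nu_0>0$ with
the following properties. The function $V$ equals its maximum outside $A$, and
whenever $\nu\le\nu_0$ and $e^{-c/\nu}\le\lambda\le\lambda_0$,
\[
 m^*(A)\ge1-e^{-c/\nu},\qquad \rho(A\times\cK)\le e^{-c/\nu},\qquad
 \cR(\rho)\ge\tfrac13 .
\]
\end{thm}

\begin{rem}
The theorem concerns the invariant law, so the failure does not depend on the
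initial condition and is not cured by waiting. We prove it for one game, defined
in Subsection~\ref{ss:three}. We do not claim that every game with three tied
wells behaves in this way.
\end{rem}

\section{Examples}\label{sec:ex}

\subsection{Cosine model}
On $\R/2\pi\mathbb Z$, take
\[
 V(x)=\tfrac12\sin^2x,\qquad \ell(x)=\cos x,\qquad \Phi(y)=\tfrac12y^2,
 \qquad \cK=[-1,1].
\]
This is a symmetric variant of the second numerical example of~\cite{BLRW}. The
equilibrium splits equally between the wells at $0$ and $\pi$. The global
minimizers of $f(y,\cdot)$ lie in $\{0,\pi\}$, with second derivative $1+|y|$, so
Corollary~\ref{cor:two} applies.

\begin{prop}\label{prop:cos}
In the cosine model, $\cR(\rho)\ge\frac12-C(\nu\lambda^{-11})^{1/4}$ for
$0<\nu\le\lambda\le1$.
\end{prop}

The proof is in Appendix~\ref{app:cos}. In this model SFP therefore succeeds for
$\lambda\ll\nu^6$ and fails for $\lambda\gg\nu^{1/11}$. We have not determined the
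exact exponent.

\subsection{Three-well model}\label{ss:three}
Identify $\T^2=(\R/20\mathbb Z)^2$ with $[-10,10)^2$. Let $a_1,a_2,a_3$ be unit
vectors with sum zero. Fix a smooth $\ell:\T^2\to\R^2$ with $|\ell|\le6$ and
$\ell(x)=x$ for $|x|\le5$, and take $\cK=\{|y|\le6\}$. Fix a smooth nondecreasing
$v$ with $v(s)=s^2/2$ on $[0,\frac12]$ and $v=\frac12$ on $[1,\infty)$. For small
constants $r,\beta>0$, to be chosen independently of $\nu$, set
\[
 V(x)=v\Bigl(\min_i\frac{|x-a_i|}r\Bigr),\qquad \Phi(y)=\frac\beta2|y|^2,
 \qquad A_i=\overline B(a_i,r),\qquad A=\bigcup_iA_i .
\]
We use the rescaled belief $Z=Y/\lambda$ and the notation
\[
 I_\eps(z)=\{i:\ a_i\cdot z\le\min_ka_k\cdot z+\eps\},
 \qquad e_i(x)=\frac{a_i-x}{|a_i-x|}.
\]
By convention, $e_i(a_i)$ stands for any vector of the closed unit disc.

We shall see that the player runs at nearly unit speed towards the well that she
currently believes best. The idealized dynamics is
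\begin{equation}\label{eq:relay}
 \dot x\in\conv\{e_i(x):i\in I_0(z)\},\qquad \dot z=x .
\end{equation}
It dissipates the energy
\[
 \cE(x,z)=\tfrac12|x|^2-\min_ia_i\cdot z\ \ge\ \tfrac12|x|^2+\tfrac12|z|,
\]
and all its solutions converge to the origin, where $V$ is maximal.

\section{Proofs}\label{sec:proofs}

\subsection{Regularity estimates}

\begin{lem}[Bounds uniform in the viscosity]\label{lem:reg}
Let $N=d\,\|\nabla^2f\|_{L^\infty(\Omega)}^{1/2}$. For $y,y'\in\cK$,
\[
 \tfrac12|b^y|^2\le q^y+N\nu,\qquad 0\le\delta^y-\min f(y,\cdot)\le N\nu,
 \qquad \|q^y-q^{y'}\|_\infty\le C|y-y'|.
\]
In particular $|u^y|+|b^y|\le C$ and $\gamma_1(y)\ge e^{-C/\nu}$.
\end{lem}

\begin{proof}
For a unit vector $\xi$, the function $w=\partial^2_{\xi\xi}u^y$ satisfies
\begin{equation}\label{eq:bern}
 L_yw=|\nabla\partial_\xi u^y|^2-\partial^2_{\xi\xi}f\ge w^2-\partial_{\xi\xi}^2f .
\end{equation}
Evaluating at a maximum of $w$ gives $\Delta u^y\le N$. With \eqref{eq:HJB}, this
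proves the first inequality and the upper bound on $\delta^y$. The lower bound on
$\delta^y$ and its Lipschitz continuity follow from the Rayleigh principle. The
bound on $\gamma_1$ follows by comparing $\widehat\rho_y$ with Lebesgue measure in
the Poincar\'e inequality.
\end{proof}

The feedback may change by order one when $y$ changes by $e^{-c/\nu}$. The next
lemma shows that it nevertheless moves along a segment.

\begin{lem}[Two extreme feedbacks]\label{lem:seg}
There is $\eps_*>0$ such that the following holds for $\eps\le\eps_*$ and
$\eta=\eps\gamma\nu^2$. For every $y_0\in\cK$, the set
$U=\cK\cap\overline B(y_0,\eta)$ contains points $y^+,y^-$ such that
\[
 \dist\bigl(b^y(x),[b^{y^-}(x),b^{y^+}(x)]\bigr)\le C\eps
 \qquad\text{for all }y\in U,\ x\in\T^d .
\]
\end{lem}

\begin{proof}
\emph{Step 1: reduction to a plane.}
Let $P_t=e^{tL_{y_0}}$. Let $w$ be an eigenfunction for $\gamma_1(y_0)$, and let
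$\Pi$ be the orthogonal projection of $L^2(\widehat\rho_{y_0})$ onto the span of
$1$ and $w$. For $y\in U$ put $R^y=\phi^y/\phi^{y_0}$. By \eqref{eq:id},
$|L_{y_0}R^y|\le C\eta\nu^{-1}R^y$. Hence
\[
 e^{-C\eta t/\nu}R^y\le P_tR^y\le e^{C\eta t/\nu}R^y,\qquad
 \|(1-\Pi)R^y\|_2\le\gamma^{-1}\|L_{y_0}R^y\|_2\le C\eps\max R^y .
\]
Lemma~\ref{lem:reg} gives $\max R^y\le e^{C/\nu}\min R^y$. Together with the
Feynman--Kac formula it also gives $|P_1g|\le e^{C/\nu}e^{\nu\Delta}|g|$, so that
$\|P_1\|_{2\to\infty}\le e^{C/\nu}$. Therefore, for $t\ge1$,
\[
 \|P_t(1-\Pi)R^y\|_\infty\le\eps\,e^{C/\nu-\gamma(t-1)}\min R^y .
\]
Take $t=C_1/(\gamma\nu)$ with $C_1$ large, so that $\eta t/\nu=C_1\eps$. Then
$g^y=\Pi P_tR^y$ satisfies
\begin{equation}\label{eq:proj}
 |g^y-R^y|\le C\eps R^y\qquad\text{on }\T^d .
\end{equation}

\emph{Step 2: the extreme points.}
For small $\eps_*$ the function $g^y$ is positive. It is thus a positive multiple
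of $1+s(y)w$, with $s$ continuous on $U$. Let $y^+$ maximize $s$ and let $y^-$
minimize it. For each $y\in U$ we have $g^y=\alpha_+g^{y^+}+\alpha_-g^{y^-}$ with
$\alpha_\pm\ge0$. Put $\psi=\alpha_+\phi^{y^+}+\alpha_-\phi^{y^-}$ and
$h=\psi/\phi^y-1$. By \eqref{eq:proj} and \eqref{eq:id},
\[
 |h|\le C\eps,\qquad |\nu\Delta h+b^y\cdot\nabla h|\le C\eta/\nu .
\]
The interior gradient estimate on balls of radius $\nu$ gives
$\nu|\nabla h|\le C(\eps+\eta)\le C\eps$. So $b^y$ is within $C\eps$ of
$2\nu\nabla\log\psi$, which at each point is a convex combination of $b^{y^+}$ and
$b^{y^-}$.
\end{proof}

We also record the standard localization estimate, as used in~\cite{Si1}, in a
form that is uniform in $y$.

\begin{lem}[Localization]\label{lem:IMS}
Let $\chi_0,\dots,\chi_n$ be smooth with $\sum\chi_i^2=1$. For $i\ge1$, suppose that
$\chi_i$ is supported in a ball on which $f(y,\cdot)$ equals a smooth function
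$F_i:\R^d\to\R$ with bounded Hessian and $\nabla^2F_i\ge\omega^2I$, where
$\omega>0$. Let $(E_i,G_i)$ be the lowest eigenpair of $-2\nu^2\Delta+F_i$ on
$\R^d$. Suppose that $f(y,\cdot)\ge\min_iE_i+2\omega\nu$ on the support of
$\chi_0$. Then every $\psi$ orthogonal to $\chi_1G_1,\dots,\chi_nG_n$ satisfies
\[
 \langle\psi,\sH_y\psi\rangle\ge
 \Bigl(\min_iE_i+2\omega\nu-2\nu^2\bigl\|\textstyle\sum_i|\nabla\chi_i|^2\bigr\|_\infty\Bigr)\|\psi\|_2^2 .
\]
\end{lem}

\begin{proof}
By \cite[Theorem~6.1]{BL}, $-\nabla^2\log G_i^2\ge(\omega/\nu)I$. The variance
inequality \cite[Theorem~4.1]{BL} then shows that $-2\nu^2\Delta+F_i$ has spectral
gap at least $2\omega\nu$. Now use
$\sH_y=\sum\chi_i\sH_y\chi_i-2\nu^2\sum|\nabla\chi_i|^2$ and
$\chi_i\psi\perp G_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{An entropy inequality}

\begin{lem}\label{lem:ent}
Suppose that the initial density is at most $M$, as in Theorem~\ref{thm:main}. For
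every smooth function $s$ on $\Omega$,
\[
 \int\bigl(\nu\Delta u^y-2\nu\Delta s+|\nabla s|^2\bigr)\,d\rho_T
 \ge-\lambda\nu D-\frac{2\osc s+\nu\log M}T .
\]
\end{lem}

\begin{proof}
Put $S=-s/\nu$ and $Q=e^{-S}\cL^*e^S$, where $\cL^*$ is the formal adjoint for
Lebesgue measure. Direct computation gives
\begin{equation}\label{eq:Q}
 Q+\cL S=\Delta u^y+2\nu\Delta S+\nu|\nabla S|^2+\lambda D .
\end{equation}
The coefficients are smooth, so
$g_t(x,y)=\E_{x,y}\exp(-\int_0^tQ(X_\tau,Y_\tau)\,d\tau)$ is smooth and solves
$\partial_tg=\cL g-Qg$. With $n$ the outer normal of $\cK$,
\[
 \frac d{dt}\int_\Omega g_te^S
 =\lambda\int_{\T^d\times\partial\cK}g_te^S\,(\ell(x)-y)\cdot n\le0 .
\]
Hence $\E g_T(X_0,Y_0)\le Me^{\osc S}$. Jensen's inequality yields
$T\int Q\,d\rho_T\ge-\log M-\osc S$. Add $T\int\cL S\,d\rho_T\ge-\osc S$, use
\eqref{eq:Q}, and multiply by $\nu/T$.
\end{proof}

\subsubsection{Proof of the theorem}
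Put $\eps=\nu^{-1}\sqrt{\lambda/\gamma}$ and $\eta=\eps\gamma\nu^2$. Then
$\lambda/\eta=\eps$ and $\eta,\lambda\le\eps$. We prove that
\begin{equation}\label{eq:goal}
 \cR(\rho_T)\le C\nu^{-2}\eps_T,\qquad \eps_T:=\eps+(1+\log M)/T .
\end{equation}
Both parts of the theorem then follow from Lemma~\ref{lem:LL}, the first by letting
$T\to\infty$. Since $\cR\le C$, we may assume $\eps\le\eps_*$.

Take a smooth partition of unity $(\theta_k)$ on $\cK$, with $\theta_k$ supported
in $B(y_k,\eta)$ for some $y_k\in\cK$, and with
$\sum_k|\nabla_y\theta_k|\le C/\eta$. Let $y_k^\pm$ be given by
Lemma~\ref{lem:seg}, and write $u_k^\pm,b_k^\pm$ for the corresponding objects. On
the support of $\theta_k$ we have $q^{y_k^\pm}=q^y+O(\eta)$. We bound $\cR(\rho_T)$
from both sides in terms of
\[
 J=\int\sum_k\theta_k(y)\,|b_k^+(x)-b_k^-(x)|^2\,d\rho_T .
\]

\medskip
\noindent\emph{Step 1: upper bound.}
By \eqref{eq:id}, for either sign,
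\[
 \cL\sum_k\theta_ku_k^\pm
 =\tfrac12\sum_k\theta_k|b^y-b_k^\pm|^2-\bigl(\tfrac12|b^y|^2+q^y\bigr)
 +O(\eta+\lambda/\eta).
\]
Integrate against $\rho_T$ and average over the two signs. A point $p$ of a segment
$[p^-,p^+]$ satisfies $|p-p^+|^2+|p-p^-|^2\le|p^+-p^-|^2$. So Lemma~\ref{lem:seg}
gives
\begin{equation}\label{eq:up}
 \cR(\rho_T)\le\tfrac14J+C\eps_T .
\end{equation}

\medskip
\noindent\emph{Step 2: lower bound.}
Put $\bar u_k=\frac12(u_k^++u_k^-)$ and $h_k=u_k^+-u_k^-$. By Lemma~\ref{lem:reg}
there is a constant $\kappa>0$ with $\kappa h_k^2\le\frac12$ for all $k$. Set
$s_k=\bar u_k+\kappa\nu h_k^2$. Expanding,
\begin{align*}
 -2\nu\Delta s_k+|\nabla s_k|^2
 &=-2\nu\Delta\bar u_k+|\nabla\bar u_k|^2
 -4\kappa\nu h_k\,(\nu\Delta h_k-\nabla\bar u_k\cdot\nabla h_k)\\
 &\quad-4\kappa\nu^2(1-\kappa h_k^2)|\nabla h_k|^2 .
\end{align*}
On the support of $\theta_k$, the sum and the difference of the equations
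\eqref{eq:HJB} for $u_k^\pm$ read
\[
 -2\nu\Delta\bar u_k+|\nabla\bar u_k|^2=2q^y-\tfrac14|\nabla h_k|^2+O(\eta),
 \qquad \nu\Delta h_k-\nabla\bar u_k\cdot\nabla h_k=O(\eta).
\]
Let $s=\sum\theta_ks_k$, so that $|\nabla s|^2\le\sum\theta_k|\nabla s_k|^2$. Since
$\nu\Delta u^y=\frac12|b^y|^2-q^y$, we obtain
\[
 \nu\Delta u^y-2\nu\Delta s+|\nabla s|^2\le
 \tfrac12|b^y|^2+q^y-\bigl(\tfrac14+2\kappa\nu^2\bigr)\sum_k\theta_k|\nabla h_k|^2+C\eta .
\]
Lemma~\ref{lem:ent} now gives
\begin{equation}\label{eq:low}
 \cR(\rho_T)\ge\bigl(\tfrac14+2\kappa\nu^2\bigr)J-C\eps_T .
\end{equation}

\medskip
\noindent\emph{Step 3: conclusion.}
The terms $\frac14J$ in \eqref{eq:up} and \eqref{eq:low} cancel, leaving
$J\le C\nu^{-2}\eps_T$. Inserting this in \eqref{eq:up} proves \eqref{eq:goal}.
\qed

\subsection{Proof of Corollary~\ref{cor:two}}
By Lemma~\ref{lem:reg} and compactness, it suffices to treat small $\nu$ and $y$
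near a given $y_0\in\cK$. Let $x_1,\dots,x_n$, with $n\le2$, be the minimizers of
$f(y_0,\cdot)$. Glue $f(y,\cdot)$ on a small ball around $x_i$ to its second-order
Taylor polynomial at $x_i$. This gives functions $F_i$ as in Lemma~\ref{lem:IMS},
with constants uniform in $y$. Take fixed cutoffs with $\chi_i=1$ near $x_i$. Then
$f(y,\cdot)\ge\min f(y,\cdot)+c$ on the support of $\chi_0$.

A Gaussian trial function gives $E_i\le\min F_i+C\nu$. So Lemma~\ref{lem:IMS}
applies, and $\|\chi_iG_i\|_2^2\ge\frac12\|G_i\|_2^2$. The trial function
$\chi_iG_i$ then gives $\delta^y\le E_i+C\nu^2$. By Lemma~\ref{lem:IMS} and the
min--max principle, the third eigenvalue of $\sH_y$ is at least
$\delta^y+\omega\nu$. Hence $\gamma_2(y)\ge\omega/2$. \qed

\subsection{Proof of Theorem~\ref{thm:three}}
We show that the origin holds the player for a time $e^{c_0/\nu}$, where $c_0$ does
not depend on $r$. We then show that, for small $r$, she falls into this trap from
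the wells in a much shorter time.

\subsubsection{Three lemmas}
The first lemma describes the feedback. It is proved in Appendix~\ref{app:fb}.

\begin{lem}[Feedback in the three-well model]\label{lem:fb}
Let $0<\eps\le\frac1{100}$. There are constants $r<\eps/4$, $r_1\le r/8$,
$\beta\le r_1$ and $c>0$ such that the following holds for small $\nu$, all
$\lambda\ge e^{-c/\nu}$ and all $y\in\cK$, with $I=I_\eps(y/\lambda)$.
\begin{enumerate}
\item[(i)] $|b^y|\le1+\eps$ and $\widehat\rho_y(A)\ge1-e^{-c/\nu}$.
\item[(ii)] If $|x|\le4$ and $\min_j|x-a_j|\ge\eps$, then $b^y(x)$ is within $\eps$
of $\conv\{e_i(x):i\in I\}$.
\item[(iii)] If $I=\{i\}$ and $|x-a_i|\le r_1$, then
$|b^y(x)+r^{-1}(x-a_i+\beta r^2y)|\le e^{-c/\nu}$.
\end{enumerate}
\end{lem}

Let $F_\eps(x,z)$ be the closed $\eps$-neighbourhood of
$\conv\{e_i(x'):i\in I_\eps(z),\ |x'-x|\le\eps\}$. An \emph{$\eps$-solution} of
\eqref{eq:relay} is a continuous path $(x_t,z_t)$, with $z$ absolutely continuous,
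such that
\[
 \Bigl|x_t-x_0-\int_0^t\xi_s\,ds\Bigr|\le\eps,\qquad
 \xi_t\in F_\eps(x_t,z_t),\qquad |\dot z_t-x_t|\le\eps
\]
for some measurable $\xi$. Let $\Sigma_\eps$ be the closed set of $(x,z)$ such that,
for some $j$, $|x-a_j|\le\eps$ and $I_0(z)\ne\{j\}$. By (i) and (ii),
\begin{equation}\label{eq:inF}
 b^{\lambda z}(x)\in F_\eps(x,z)\qquad\text{if }|x|\le4\text{ and }(x,z)\notin\Sigma_\eps .
\end{equation}
The second lemma is proved in Appendix~\ref{app:relay}.

\begin{lem}[Robust attraction]\label{lem:relay}
For every $\sigma>0$ there are $T(\sigma),\eps(\sigma)>0$ with the following
property. Consider an $\eps(\sigma)$-solution on $[0,T']$, where
$T'\le T(\sigma)$, with $|x_0|\le3$ and $|z_0|\le200$. Then $|x_t|<4$ and
$\cE(x_t,z_t)\le\cE(x_0,z_0)+\sigma$ throughout, and the time spent in
$\Sigma_{\eps(\sigma)}$ is at most $\sigma$. If $T'=T(\sigma)$, then
$\cE(x_{T'},z_{T'})\le\sigma$.
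\end{lem}

\begin{lem}[Steering]\label{lem:gir}
On a bounded time interval, replace the drift of $X$ in \eqref{eq:SFP} by a bounded
progressively measurable drift $\tilde b_t$. Suppose that an event has probability
$p$ for the modified process, and that on this event the \emph{cost}
$\int|\tilde b_t-b^{Y_t}(X_t)|^2dt$ is at most $\Lambda$. Then the event has
probability at least $p^2e^{-\Lambda/2\nu}$ for SFP.
\end{lem}

\begin{proof}
Stop the modification when its cost reaches $\Lambda$. The Girsanov density then has
second moment at most $e^{\Lambda/2\nu}$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\subsubsection{The trap}
Put $T_0=T(\frac1{16})$, $\eps_0=\eps(\frac1{16})$ and
$\mathcal T=\{\cE\le\frac1{16}\}$. Let $c_0>0$ be an absolute constant such that,
for small $\nu$,
\[
 \mathbb P\Bigl(\sqrt{2\nu}\sup_{t\le T_0}|W_t|>\eps_0\Bigr)\le e^{-c_0/\nu}.
\]
The remaining constants are chosen in the following order. First comes a small
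absolute constant $\sigma\le\frac1{100}$, fixed at the end of the proof. Next,
$\eps=\min\{\sigma,\eps_0,\eps(\sigma)\}$, and $r,r_1,\beta$ are given by
Lemma~\ref{lem:fb}. This fixes the game. We take $\lambda_0\le1$ with
$\lambda_0(200+10T_0+10T(\sigma))\le\eps$. Finally $c$, and then $\nu_0$, are taken
small. Note that $\dot Z=X-\lambda Z$ and $|\dot Z|\le10$ while $|X|\le4$.

Start $(X,Z)$ in $\mathcal T$, and suppose that $\sqrt{2\nu}|W|\le\eps_0$ on
$[0,T_0]$. By \eqref{eq:inF}, the path is an $\eps_0$-solution as long as
$|X|\le\frac34$. By Lemma~\ref{lem:relay} it keeps $\cE\le\frac18$, hence
$|X|\le\frac12$, and it is back in $\mathcal T$ at time $T_0$. Iterating, with
$T^*=T_0\lfloor\frac12e^{c_0/\nu}\rfloor$,
\begin{equation}\label{eq:trap}
 \mathbb P\bigl(X_t\notin A\text{ for all }t\le T^*\bigr)\ge\tfrac12
 \qquad\text{from every state in }\mathcal T .
\end{equation}

\subsubsection{Reaching the trap}

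\begin{prop}\label{prop:reach}
From every state with $X_0\in A$ and $Y_0\in\cK$, the process $(X,Z)$ enters
$\mathcal T$ before time $C/\lambda$ with probability at least
$p=C^{-1}\lambda^2e^{-C_*\sigma/\nu}$. Here $C_*$ is an absolute constant,
independent of~$\sigma$.
\end{prop}

\begin{proof}
We chain four steps by the strong Markov property. Below, $c'>0$ may depend on the
game but not on $c$, and we take $c\le c'/3$.

\medskip
\noindent\emph{Step 1: the two worst wells become tied.}
Let $\tau$ be the first time at which $Z$ is within distance $1$ of one of the three
rays $-\R_+a_i$. Before $\tau$, $Z$ stays in one of the sectors bounded by these
rays, say the one containing $a_3$. There $a_3\cdot Z\ge|Z|/2\ge\frac12$, so
$I_\eps(Z)\subset\{1,2\}$.

Let $\varphi$ be the distance to the segment $[a_1,a_2]$, so that
$\varphi(a_3)=\frac32$. If $X_0\in A_3$, use the drift $-a_3$ for a time
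$4\eps\wedge\tau$, at cost at most $36\eps$. In every case, with probability tending
to one, we have then reached either the time $\tau$ or the set
$\{\varphi\le\frac32-2\eps\}$. From there we do not modify the drift.

On $\{\frac18\le\varphi\le\frac32-\eps\}$, convexity of $\varphi$ gives
$e_i\cdot\nabla\varphi\le-\varphi/|x-a_i|\le-\frac1{28}$ for $i=1,2$. On this set
Lemma~\ref{lem:fb}(ii) applies and $0\le\nabla^2\varphi\le8I$. So, before $\tau$ and
while $X$ is in this set,
\[
 d\varphi(X_t)\le-\tfrac1{50}\,dt+\sqrt{2\nu}\,dB_t
\]
for a real Brownian motion $B$. Outside an event of probability
$C\lambda^{-1}e^{-c'/\nu}$, we have $\sqrt{2\nu}|B_t-B_s|\le\frac\eps2(1+t-s)$ for
all $s\le t\le200/\lambda$. Then, up to $\tau$, $\varphi(X)$ stays below
$\frac32-\eps$, and it is at most $\frac14$ after a time $150$. From that time on,
$a_3\cdot X\le-\frac14$, so $a_3\cdot\dot Y\le-\lambda/4$. Since
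$0\le a_3\cdot Y\le6$, it follows that $\tau\le200/\lambda$. Moreover
$|X_\tau|\le3$.

If $|Z_\tau|\le200$, go to Step~4. Otherwise let $-\R_+a_i$ be the ray reached, and
write $Z=-Sa_i+Z^\perp$ with $Z^\perp\perp a_i$. Observe that
\begin{equation}\label{eq:cone}
 S-|Z^\perp|\ge1\quad\Longrightarrow\quad I_\eps(Z)=\{i\}.
\end{equation}

\medskip
\noindent\emph{Step 2: moving to the best well.}
Use the constant drift $e_i(X_\tau)$ for the time $|X_\tau-a_i|\le4$. With
probability tending to one, the noise stays below $\nu^{1/4}$. Then $Z$ moves by at
most $40$, so $S\ge159$ and $|Z^\perp|\le41$ throughout. By \eqref{eq:cone} and
Lemma~\ref{lem:fb}(ii), the two drifts differ by at most $2\eps$, except during a
time at most $12\eps$ spent near the wells. The cost is at most an absolute constant
times $\eps$. At the end, $|X-a_i|\le\nu^{1/4}$.

\medskip
\noindent\emph{Step 3: waiting until all three wells are tied.}
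Restart the clock and consider the linear system in $\R^4$,
\[
 dX=-r^{-1}(X-a_i+\beta r^2\lambda Z)\,dt+\sqrt{2\nu}\,dW,\qquad
 dZ=(X-\lambda Z)\,dt .
\]
We use it as the modified dynamics while $|X-a_i|\le r_1$. Let $\mathcal G$ be the
event that this inequality holds on $[0,12/\lambda]$. While it holds, we have
$|\lambda Z|\le6$, and the forcing $\beta r^2\lambda Z$ has norm at most $r_1/4$. The
Gaussian tail bound for the Ornstein--Uhlenbeck process therefore gives
$\mathbb P(\mathcal G^c)\le C\lambda^{-1}e^{-c'/\nu}$. Let $\tau'$ be the first time
at which $S=100$. On $\mathcal G$ we have $\dot S\le-\frac12$ before $\tau'$, so
$\tau'\le12/\lambda$.

The components of the linear system along $a_i$ and orthogonal to $a_i$ are
independent. So $Z^\perp$ is a Gaussian process independent of $\tau'$. For
$t\le12/\lambda$ its standard deviation is at most $C/\lambda$, because
$|Z^\perp_t|\le6/\lambda$ on $\mathcal G$. The means $(x,z)$ of the orthogonal
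components satisfy
\[
 r\dot x=-x-\beta r^2\lambda z,\qquad
 \dot\zeta=-\lambda(1+\beta r^2)(\zeta-rx),\qquad \zeta:=z+rx .
\]
As long as $|z|\le42$, these equations give $|x|\le1$, then $|\zeta|\le41+r$, and
then $|z|\le41+2r$. Hence $|z|\le42$ for all times. Conditioning on $\tau'$, we
obtain
\[
 \mathbb P\bigl(\mathcal G\cap\{|Z^\perp_{\tau'}|\le43\}\bigr)
 \ge\lambda/C-\mathbb P(\mathcal G^c)\ge\lambda/(2C).
\]
On this event $e^{\lambda t}(S_t-|Z_t^\perp|)$ is decreasing, so $S-|Z^\perp|\ge57$
on $[0,\tau']$. By \eqref{eq:cone} and Lemma~\ref{lem:fb}(iii), the cost up to
$\tau'$ is at most $12\lambda^{-1}e^{-2c/\nu}\le\nu$. At time $\tau'$ we have
$|X|\le3$ and $|Z|\le200$.

\medskip
\noindent\emph{Step 4: falling into the trap.}
For a time $T(\sigma)$, use the drift $e_i(X)$ with $i=\min I_0(Z)$ when
$(X,Z)\in\Sigma_\eps$, and the true drift otherwise. With probability tending to one,
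the noise stays below $\eps$. By \eqref{eq:inF} the path is then an $\eps$-solution
as long as $|X|\le4$. By Lemma~\ref{lem:relay} it remains in this disc, ends in
$\mathcal T$, and has cost at most $9\sigma$.

Applying Lemma~\ref{lem:gir} to each step, and using $\eps\le\sigma$, proves the
proposition.
\end{proof}

\subsubsection{End of the proof}
Let $\Theta$ be the supremum of $\E\int_0^{T^*}\mathbf 1_A(X_t)\,dt$ over all initial
states. By \eqref{eq:trap}, this expectation is at most $\Theta/2$ from states in
$\mathcal T$. From any state, wait until $X$ first enters $A$, and then until the
process enters $\mathcal T$ or a further time $C/\lambda$ has passed.
Proposition~\ref{prop:reach} gives $\Theta\le C/\lambda+(1-p/2)\Theta$. By
stationarity,
\[
 \rho(A\times\cK)\le\frac\Theta{T^*}\le C\lambda^{-3}e^{(C_*\sigma-c_0)/\nu}.
\]
Fix $\sigma\le c_0/(2C_*)$ and $c<c_0/8$. The right-hand side is then at most
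$e^{-c/\nu}$ for small $\nu$. The bound on $m^*=\widehat\rho_{y^*}$ is in
Lemma~\ref{lem:fb}(i). Finally, $|f-V|\le36\beta$ and Lemma~\ref{lem:reg} give
$q^y\ge V-72\beta-C\nu$. Since $\beta\le1/3200$,
\[
 \cR(\rho)\ge\tfrac12(1-e^{-c/\nu})-72\beta-C\nu\ge\tfrac13
\]
for small $\nu$. \qed

\appendix

\section{Proof of Lemma~\ref{lem:fb}}\label{app:fb}
We choose $r$, then $r_1$, then $\beta$, and finally take $\nu$ small. We drop the
index $y$. In Steps 2 and 3, the constants $C$ and $C_\eps$ do not depend on $r$ or
$\beta$. By Lemma~\ref{lem:reg},
\begin{equation}\label{eq:qV}
 |q-V|\le72\beta+C\nu/r,\qquad |\nabla u|\le1+r
\end{equation}
once $\beta$ and $\nu$ are small. This gives the first part of (i).

\medskip
\noindent\emph{Step 1: approximate eigenfunctions.}
On $B(a_i,r/2)$ the potential $f$ is quadratic. The corresponding oscillator has
ground state and energy
\[
 G_i(x)=\exp\Bigl(-\frac{|x-a_i+\beta r^2y|^2}{4r\nu}\Bigr),\qquad
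 E_i=\frac{2\nu}r+\beta\,y\cdot a_i-\frac{\beta^2r^2|y|^2}2 .
\]
Take cutoffs as in Lemma~\ref{lem:IMS}, with $\chi_i\ge0$ supported in $B(a_i,r/2)$
and equal to $1$ on $B(a_i,r/4)$. Let $g_i=\chi_iG_i/\|\chi_iG_i\|_2$. For some
$\kappa=\kappa(r)>0$,
\[
 \|(\sH-E_i)g_i\|_\infty\le e^{-4\kappa/\nu},
 \qquad\text{and so}\qquad \delta\le\min_iE_i+Ce^{-4\kappa/\nu}.
\]
Put $r_1=\min\{r/8,\kappa/2\}$ and $c=\kappa/2$. For $j\notin I$ we have
$E_j-\min_iE_i\ge\beta\eps\lambda$, hence $E_j-\delta\ge e^{-\kappa/\nu}$. The
identity
\begin{equation}\label{eq:overlap}
 (E_j-\delta)\langle\phi,g_j\rangle=-\langle\phi,(\sH-E_j)g_j\rangle
\end{equation}
therefore gives
\begin{equation}\label{eq:flea}
 \langle\phi,g_j\rangle\le e^{-3\kappa/\nu}\int_{A_j}\phi\qquad(j\notin I).
\end{equation}

Let $\phi^\perp$ be the component of $\phi$ orthogonal to $g_1,g_2,g_3$. Since
$V\ge\frac1{32}$ on the support of $\chi_0$, Lemma~\ref{lem:IMS} applies with
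$\omega=1/r$. It gives
\[
 \frac\nu r\|\phi^\perp\|_2^2\le\langle\phi^\perp,(\sH-\delta)\phi^\perp\rangle
 =-\sum_i\langle\phi,g_i\rangle\langle\phi^\perp,(\sH-E_i)g_i\rangle .
\]
So $\|\phi^\perp\|_2\le e^{-3\kappa/\nu}$, which completes (i).

If $I=\{i\}$, then \eqref{eq:flea} gives $\|\phi-g_i\|_2\le Ce^{-3\kappa/\nu}$, and
\eqref{eq:overlap} gives $|E_i-\delta|\le Ce^{-4\kappa/\nu}$. Elliptic estimates for
$(\sH-\delta)(\phi-g_i)=-(\sH-\delta)g_i$ yield
$\|\phi-g_i\|_{C^1}\le\nu^{-C}e^{-3\kappa/\nu}$. On $B(a_i,r_1)$ we have
$g_i\ge e^{-\kappa/\nu}$. Comparing $b=2\nu\nabla\log\phi$ with
$2\nu\nabla\log g_i$ there proves (iii).

\medskip
\noindent\emph{Step 2: $u$ is close to a minimum of cones.}
We claim that
\begin{equation}\label{eq:cones}
 \Bigl|u(x)-\min_{i\in I}\bigl(u(a_i)+\dist(x,a_i)\bigr)\Bigr|\le Cr
 \qquad\text{for all }x\in\T^2 .
\end{equation}
The upper bound on $u(x)$ follows from \eqref{eq:qV}.

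For the lower bound, first let $j\notin I$. On $\overline B(a_j,r_1)$, the values of
$\phi$ differ by a factor at most $e^{2r_1/\nu}\le e^{\kappa/\nu}$, and the integral
of $g_j$ is at least $\nu$. By \eqref{eq:flea},
$\phi\le\nu^{-1}e^{-2\kappa/\nu}\max_{A_j}\phi$ on this ball. Hence
\begin{equation}\label{eq:nomin}
 \text{for }j\notin I,\text{ no point of }\overline B(a_j,r_1)\text{ minimizes }u\text{ over }A_j .
\end{equation}

Fix $x$. Consider the distance from $x$ when travel inside the discs $B(a_j,2r)$ is
free. Mollify it at scale $r$, multiply it by $-(1-r)$, and call the result $\psi$.
Then $\psi$ is constant on each $A_j$, and
\[
 |\nabla\psi|\le1-r,\qquad |\Delta\psi|\le C/r,\qquad |\psi+\dist(x,\cdot)|\le Cr .
\]
Let $\bar x$ minimize $u-\psi$. By \eqref{eq:HJB} and \eqref{eq:qV},
\[
 V(\bar x)\le\tfrac12|\nabla\psi(\bar x)|^2+72\beta+C\nu/r .
\]
For small $\beta$ and $\nu$ the right-hand side is below $\frac12$, so $\bar x\in A_j$
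for some $j$. Then $\nabla\psi(\bar x)=0$, and the same inequality forces
$\bar x\in B(a_j,r_1)$ if $\beta$ is small enough. Since $\bar x$ minimizes $u$ over
$A_j$, \eqref{eq:nomin} shows that $j\in I$. Finally,
\[
 u(x)\ge u(\bar x)+\psi(x)-\psi(\bar x)\ge u(a_j)+\dist(x,a_j)-Cr .
\]

\medskip
\noindent\emph{Step 3: from values to gradients.}
Let $\zeta$ be a smooth cutoff that vanishes within distance $\eps/4$ of the points
$a_j$ and equals $1$ beyond distance $\eps/2$. On its support, $|\nabla^2f|\le1$. Let
$w=\partial_{\xi\xi}^2u$. At a positive maximum of $\zeta^2w$ we have
$\zeta\nabla w=-2w\nabla\zeta$, so \eqref{eq:bern} gives
\[
 0\ge L(\zeta^2w)\ge\zeta^2(w^2-1)-C_\eps w .
\]
Hence $\zeta^2w\le C_\eps$ everywhere.

Let $x$ be as in (ii), let $|\xi|=1$, and take $t=\sqrt r\le\eps/2$. The bound on $w$,
estimate \eqref{eq:cones} and the convexity of $|\cdot-a_i|$ give
\[
 -t\max_{i\in I}e_i(x)\cdot\xi-Cr\le u(x+t\xi)-u(x)\le-t\,b(x)\cdot\xi+C_\eps t^2 .
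\]
So $b(x)\cdot\xi\le\max_{i\in I}e_i(x)\cdot\xi+C_\eps\sqrt r$ for every unit vector
$\xi$. This is (ii), provided that $r$ was chosen with $C_\eps\sqrt r\le\eps$. \qed

\section{Proof of Lemma~\ref{lem:relay}}\label{app:relay}
The map $(\eps,x,z)\mapsto F_\eps(x,z)$ has closed graph and compact convex values,
and it is bounded for $\eps\le1$. Consider $\eps_n$-solutions with $\eps_n\to0$ and
bounded initial data. By the Arzel\`a--Ascoli theorem and the convergence theorem for
differential inclusions \cite[Section~1.4]{AC}, a subsequence converges locally
uniformly to a solution of \eqref{eq:relay}. We first study exact solutions.

\medskip
\noindent\emph{Step 1: dissipation.}
For almost every $t$, write $\dot x=\sum_{i\in I_0(z)}\theta_ie_i(x)$ as a convex
combination. When $\min_ka_k\cdot z_t$ is differentiable, its derivative equals
$a_i\cdot x_t$ for every $i\in I_0(z_t)$. Using $x=a_i-|x-a_i|e_i(x)$, we get
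\[
 \frac{d\cE}{dt}=\sum_i\theta_i\,x\cdot(e_i(x)-a_i)
 =-\sum_i\theta_i\,(1+|x-a_i|)\,(1-a_i\cdot e_i(x))\le0 .
\]
In particular solutions are bounded. Also, $|x|$ decreases when $|x|>1$.

\medskip
\noindent\emph{Step 2: uniform convergence.}
Suppose that $\cE$ is constant along a solution on $[0,\infty)$. Then $\theta_i>0$
implies $e_i(x)=a_i$, and so $x\in\R a_i$. On a time interval where $x\ne0$, the point
$x$ therefore stays on a single line $\R a_i$ and has velocity $a_i$. Since $x$ is
bounded, it must reach the origin and never leave it. Then $z$ is constant and
$0\in\conv\{a_i:i\in I_0(z)\}$, which forces $z=0$. So the constant is zero.

It follows that there is $T$ such that $\cE(x_T,z_T)\le\sigma/2$ for all solutions with
$|x_0|\le3$ and $|z_0|\le200$. Otherwise compactness would give a solution with
$\cE\ge\sigma/2$ forever, and a limit of its time shifts would have constant positive
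energy.

\medskip
\noindent\emph{Step 3: the time spent in $\Sigma_0$.}
At a time when $x_t=a_j$, we have $(a_j-a_k)\cdot\dot z_t=\frac32$ for $k\ne j$. So the
times at which $x_t=a_j$ and $j$ is tied with another index are isolated. At almost
every time with $x_t=a_j$ we have $\dot x_t=0$. This is impossible if
$j\notin I_0(z_t)$, because $a_j\cdot e_k(a_j)<0$ for $k\ne j$. Hence exact solutions
spend zero time in $\Sigma_0$.

\medskip
If the lemma failed for this $T$, there would be counterexamples with $\eps_n\to0$.
Pass to a limit $(x,z)$. For each $t$,
$\limsup_n\mathbf 1_{\Sigma_{\eps_n}}(x^n_t,z^n_t)\le\mathbf 1_{\Sigma_0}(x_t,z_t)$. So
Fatou's lemma and Steps 1--3 give a contradiction. \qed

\section{Proof of Proposition~\ref{prop:cos}}\label{app:cos}
Let $(X,Y)\sim\rho$ and write $b=b^Y(X)$. The feedback is odd in $x$, vanishes at $0$
and $\pi$, and solves
\[
 \nu(b^y)'+\tfrac12(b^y)^2=\tfrac12\sin^2x+y\cos x-\delta^y,
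 \qquad\delta^y\le-|y|+C\nu .
\]
The model and $\rho$ are invariant under $(x,y)\mapsto(\pi-x,-y)$. For $y=\nu$ the
solution is $b^\nu(x)=\sin x$.

\medskip
\noindent\emph{Step 1: two comparisons.}
For $y>y'$, the difference $w=b^y-b^{y'}$ vanishes at $0$ and $\pi$, and
$\nu w'+\frac12(b^y+b^{y'})w$ is decreasing on $[0,\pi]$. An integrating factor shows
that $w\ge0$ there. In particular $k(y):=b^y(\pi/2)\ge1$ for $y\ge\nu$.

For such $y$, now let $w=b^y-k\sin x$. Then
$\nu w'+\frac12(b^y+k\sin x)w=P(\cos x)$, where $P$ is a convex polynomial of degree
at most two. Since $w$ vanishes at $0$, $\frac\pi2$ and $\pi$, Rolle's theorem gives
$P$ a root in each of $(-1,0)$ and $(0,1)$. So either $P\equiv0$ or its signs are
$+,-,+$. In both cases $w\ge0$ on $[0,\frac\pi2]$ and $w\le0$ on $[\frac\pi2,\pi]$. By
symmetry,
\begin{equation}\label{eq:sign}
 \sin x\cos x\,\bigl(b^y(x)-k(y)\sin x\bigr)\ge0\quad\text{and}\quad yk(y)\ge|y|
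 \qquad\text{for }|y|\ge\nu .
\end{equation}

\medskip
\noindent\emph{Step 2: a Lyapunov function.}
Testing stationarity on functions of $y$ gives $\E[\cos X\mid Y]=Y$. Testing on
$h(y)\cos x$ then gives
\begin{equation}\label{eq:flux}
 \lambda\,\E\bigl[h'(Y)(\cos X-Y)^2\bigr]=\E\bigl[h(Y)(b\sin X+\nu\cos X)\bigr].
\end{equation}
With $h(y)=\nu\tanh(y/\nu)$ we obtain
$\E[|\cos X|;\,|Y|\le\nu]\le C\sqrt{\nu/\lambda}$.

Let $G(y)=\exp(-\frac2\lambda\int_0^yk)$. Since $\nu\le\lambda$, this function is
bounded above on $\cK$, and bounded below for $|y|\le4\lambda$. We have
\[
 \cL(G\sin^2x)=2G\,\bigl[\nu\cos2x+\sin x\cos x\,(b^y-k\sin x)+yk\sin^2x\bigr].
\]
For $|y|\le\nu$ the bracket is at least $-C(\nu+|\cos x|)$. So stationarity and
\eqref{eq:sign} give $\E[|Y|\sin^2X;\,|Y|\le4\lambda]\le C\sqrt{\nu/\lambda}$. By the
Cauchy--Schwarz inequality, with $\theta=(\nu\lambda)^{1/4}\ge\nu$,
\begin{equation}\label{eq:theta}
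 \E\bigl[|Y\sin X|;\,|Y|\le4\lambda\bigr]\le C\theta .
\end{equation}

\medskip
\noindent\emph{Step 3: crossings are rare.}
Let $\psi(x)=(1+\cos x)(u^\lambda(0)-u^\lambda(x))$, so that $|\psi|\le C|\sin x|$. For
$y\ge\lambda$, Step~1 gives $b^yb^\lambda\ge(b^\lambda)^2$. Hence
$-L_yu^\lambda\ge q^\lambda\ge\lambda(1+\cos x)-C\nu$, and
\[
 L_y\psi\ge\lambda(1+\cos x)^2-C(|\sin x|+\nu).
\]
Test stationarity on $\chi(y/\lambda)\psi(x)$, where $\chi\ge0$ is supported in $[1,4]$
and equals $1$ on $[2,3]$. For $Y\ge0$ we have $\E[(1+\cos X)^2\mid Y]\ge1$. With
\eqref{eq:theta}, this gives
\[
 \mathbb P(2\lambda\le Y\le3\lambda)\le C\theta\lambda^{-2}.
\]
In \eqref{eq:flux}, take $h$ increasing from $0$ to $1$ on $[2\lambda,3\lambda]$. Since
$b\sin X\ge0$ for $Y\ge\nu$, we get
$\E[b\sin X;\,Y\ge3\lambda]\le C\theta\lambda^{-2}$. Next take $h(y)=y$, and use this
bound, its mirror image and \eqref{eq:theta}. The result is
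$\E(\cos X-Y)^2\le C\theta\lambda^{-3}$. Finally,
$f(y,x)=\frac12-\frac12(\cos x-y)^2+\frac12y^2$ and $\delta^y\le C\nu$, so
\[
 \cR(\rho)\ge\tfrac12-C\theta\lambda^{-3}=\tfrac12-C(\nu\lambda^{-11})^{1/4}.
\]
This proves the proposition. \qed

\end{document}
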